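# The Capacity of Neural Networks with Randomly Severed Links

Claude

*Autonomous unpublished manuscript*

**Abstract—** Each link of a recurrent network of $n$ threshold neurons is severed independently with probability $q=1-p$ after the weights have been chosen. We ask how many memories can remain fixed points, each with probability at least $1/2$, when both the weights and the memories may be designed freely. Assume that $pn/\log n\to\infty$. For $\pm1$ neurons and $p\le 1/2$, *the maximum over all networks is*
$$2^{(1+o(1))\,n\log(1/q)/\log n}.$$
This exponent is attained by disjoint cliques that hold one bit each. Without the restriction $p\le 1/2$, and for $0/1$ neurons as well, the largest number of bits is of the order of $n\min\{1,p/(q\log n)\}$. Thus exact storage at a positive information rate is possible if and only if $q=O(1/\log n)$. For fixed $p$, the same formulas hold with $\log(1/\delta)$ in place of $\log n$ when a fraction $\delta\to0$ of the neurons may be in error.

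**Index Terms—** Neural networks, associative memory, robustness, capacity, converse theorem, entropy.

## I. Introduction

### A. The Problem

It is widely believed that a neural network withstands damage because it spreads information over many components. Venkatesh [1] gave this "folk theorem" a precise form. He retained each link of a fully connected network independently with probability $p$, and showed that the outer-product algorithm still stores of the order of $pn/\log pn^2$ random memories. This extended the result of McEliece *et al.* [2] for intact networks. Further results on the same algorithm with sparse connections appear in [3]–[5].

The closing section of [1] points out that many more memories might be stored if they are drawn from a designed code. Biswas and Venkatesh [6] pursued this idea with block architectures. For intact networks that must correct noisy probes, Hillar and Tran [7] later obtained $2^{\Omega(\sqrt n)}$ memories, Fiete, Schwab, and Tran [8] obtained $2^{\Omega(n/\log n)}$, and Chaudhuri and Fiete [9] reached $2^{\Omega(n)}$. Noise in the probe is therefore compatible with a positive information rate.

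All of these results concern particular networks. They leave open the general question behind the folk theorem.

*Question:* How much information can the best network keep when its links are severed at random, and does distributed storage help?

We answer it with a coding theorem and a matching converse, both for $pn/\log n\to\infty$.

*For $\pm1$ neurons and $p\le1/2$, the largest set of states that each remain fixed points with probability at least $1/2$ carries $(1+o(1))\,n\log(1/q)/\log n$ bits, and plain repetition attains this. For general $p$ the optimum has order $n\min\{1,p/(q\log n)\}$ bits. For small fixed $q$, a distributed code beats the repetition formula by a factor of order $1/(q\log(1/q))$.*

The clique network that realizes repetition is the one used in [8], and the idea goes back to von Neumann [10]. The main contribution here is the converse. It allows arbitrary real weights, asymmetry, thresholds, and self-connections. We know of no earlier converse of this kind for link damage.

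Several known ideas enter the proof. Tracking a sum of marginal entropies under conditioning is the method of Montanari [11] and of Raghavendra and Tan [12]. Inequality (2) below is a form of the entropic independence of Anari *et al.* [13]. Lower bounds on half-space probabilities by a change of measure are classical; compare Dyer, Füredi, and McDiarmid [14]. The distributed code rests on a variant of the count of metastable spin-glass states by Tanaka and Edwards [15].

*Notation:* We write $\mathbb B=\{-1,1\}$, $[n]=\{1,\dots,n\}$, and $x_+=\max(x,0)$. Logarithms are natural unless a base is shown, and $c_1,c_2,\dots$ are absolute positive constants. Entropy, mutual information, and divergence are denoted by $H$, $I$, and $D$. The binary entropy function is $h$, and $D(a\|p)$ is the divergence between Bernoulli laws. We set
$$J(d)=1-\frac{h((1+d)/2)}{\log 2},\qquad |d|\le1 .$$
This even function increases from $0$ to $1$ on $[0,1]$. It satisfies $J''(d)=1/((1-d^2)\log2)$, so $J(d)\ge d^2/2$.

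### B. The Setting

A *network* on $n$ neurons consists of thresholds $\theta_i\in\mathbb R$ and synaptic functions $w_{ij}:\mathbb B\to\mathbb R$, for $i,j\in[n]$. Let $0<p<1$ and $q=1-p$. As in [1], the damage is given by independent variables $\pi_{ij}$, equal to $1$ with probability $p$ and to $0$ otherwise. The network is chosen before the damage is drawn. In state $u\in\mathbb B^n$, neuron $i$ of the damaged network computes
$$F_i(u)=\operatorname{sgn}\Big(\sum_j\pi_{ij}w_{ij}(u_j)-\theta_i\Big),\qquad \operatorname{sgn}0=1 .$$
The argument of the sign is the *field* of the neuron. Neuron $i$ is *unstable* at $u$ if $F_i(u)\ne u_i$, and we write $e_i(u)$ for the probability of this event. For fixed $u$ these events are independent over $i$.

The network is *bipolar* if $w_{ij}(s)=w_{ij}s$ for real weights $w_{ij}$. This is the $\pm1$ model of [1], with thresholds added. Networks of $0/1$ neurons correspond to $w_{ij}(-1)=0$. The two conventions are equivalent in an intact network, but they respond differently to damage.

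### C. The Capacity

*Definition 1:* Let $1/n\le\delta\le1/2$. A state $u$ *survives within $\delta$* if, with probability at least $1/2$, there is a state $u'$ that differs from $u$ in fewer than $\delta n$ components and at which fewer than $\delta n$ neurons are unstable.

For $\delta=1/n$ this says that $u$ is a fixed point with probability at least $1/2$. For larger $\delta$ the requirement is deliberately weak. The state $u'$ may depend on the damage, and it may be a nearby fixed point reached after any number of updates in any order.

Let $C(n,p,\delta)$ be the base-two logarithm of the largest number of states that survive within $\delta$ in a single bipolar network. Let $C^+(n,p,\delta)$ be the corresponding maximum over all networks. We omit $\delta$ when $\delta=1/n$.

## II. Stable Memories

*Theorem 1:* Let $p=p(n)\in(0,1)$ satisfy $pn/\log n\to\infty$.

a) If $p\le1/2$, then
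$$C(n,p)=(1+o(1))\,\frac{n\log(1/q)}{\log n}.$$

b) For all large $n$,
$$c_1n\min\Big\{1,\frac{p}{q\log n}\Big\}\le C(n,p)\le C^+(n,p)\le c_2n\min\Big\{1,\frac{p}{q\log n}\Big\}.$$

*Theorem 2:* Fix $p\in(0,1)$. The following hold as $\delta\to0$, uniformly in $n\ge1/\delta$.

a) If $p\le1/2$, then
$$C(n,p,\delta)=(1+o(1))\,\frac{n\log(1/q)}{\log(1/\delta)}.$$

b) For all sufficiently small $\delta$,
$$\frac{c_1pn}{q\log(1/\delta)}\le C(n,p,\delta)\le C^+(n,p,\delta)\le\frac{c_2pn}{q\log(1/\delta)}.$$

*Remarks:* The lower bounds use symmetric weights with zero diagonal and zero thresholds. In these networks each memory meets the condition of Definition 1 with probability tending to one.

For small $p$ the capacity is about $pn/\log n$ bits. Thus the quantity that counts random memories in [1] reappears, up to a constant, as the logarithm of the size of the best code.

Part b) of either theorem shows that the formula in part a) fails for every sufficiently small fixed $q$. Some restriction on $p$ is therefore needed in part a).

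*Proof:* We prove the two theorems together. Throughout, $L=\log(1/\delta)$, with $\delta=1/n$ in the case of Theorem 1. Subsection A gives the lower bounds. Subsections B–D bound the size of a code on which every neuron is reliable. Subsection E reduces the upper bounds to that case.

### A. Two Constructions

By Markov's inequality, it suffices to find many states $u$ with $e_i(u)\le\delta e^{-\sqrt L}$ for every $i$. In both constructions, leftover neurons receive zero weights and rest at $+1$.

Suppose first that $p\le1/2$. Form $\lfloor n/b\rfloor$ disjoint blocks of size
$$b=1+\big\lceil (L+\sqrt L)/\log(1/q)\big\rceil ,$$
and join distinct neurons in the same block with weight $1$. There are $2^{\lfloor n/b\rfloor}$ states that are constant on each block. At such a state a neuron can be unstable only if it loses all $b-1$ of its links, which has probability $q^{b-1}\le\delta e^{-\sqrt L}$. We have $b\sim L/\log(1/q)$ and $n/b\to\infty$. This proves the lower bounds in a). It also proves those in b) for $p\le1/2$, since then $\log(1/q)\ge p/(2q)$.

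For $p>1/2$ we replace the clique by a spin glass.

*Lemma 1:* For every large $k$ there is a symmetric $k\times k$ matrix $M$ with zero diagonal, entries at most $2k^{1/4}$ in absolute value, and rows of Euclidean norm at most $3\sqrt k$, such that at least $e^{k/8}$ vectors $x\in\mathbb B^k$ satisfy
$$x_i\sum_jM_{ij}x_j\ge\sqrt k/10\quad\text{for all } i .$$

*Proof:* Take the entries above the diagonal to be independent standard Gaussians, and consider $x=(1,\dots,1)$. The row sums $s_i$ have the joint law of $\sqrt{k-2}\,g_i+g_0$, where $g_0,\dots,g_k$ are independent standard Gaussians. If $g_0\in[\sqrt k/2,\sqrt k/2+1]$ and $g_i\in[-2/5,3]$ for all $i\ge1$, then every $s_i$ lies in $[\sqrt k/10,4\sqrt k]$. The latter event therefore has probability at least
$$e^{-k/8-O(\sqrt k)}(0.654)^k .$$
On this event, for $i\ne j$,
$$E(M_{ij}\mid s)=\frac{s_i+s_j}{k-2}-\frac{\sum_l s_l}{(k-1)(k-2)}=O(k^{-1/2}).$$
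The residual $M-E(M\mid s)$ is independent of $s$. Each of its rows is a centered Gaussian vector with covariance at most the identity. With probability $1-o(1)$, all its entries are at most $k^{1/4}$ in absolute value and all its rows have norm at most $2\sqrt k$. The required bounds on $M$ then hold.

The substitution $M_{ij}\mapsto x_ix_jM_{ij}$ preserves both the law of $M$ and these bounds. So the expected number of suitable $x$, counted only when the bounds hold, is at least $(1.308)^ke^{-k/8-O(\sqrt k)}$. This exceeds $e^{k/8}$ for large $k$, because $\log1.308>1/4$. $\square$

Put $q'=\max(q,1/L)$, $k=\lceil L^4\rceil$, and $r=\lceil8000q'L\rceil$. Replace each index $i\in[k]$ by $r$ neurons, and join each copy of $i$ to each copy of $j$ with weight $M_{ij}$. Replicate any vector $x$ supplied by Lemma 1.

At the resulting state, the product of a neuron's state and its field is a sum of independent terms. It has mean at least $pr\sqrt k/10$ and variance at most $9pqrk$, and each term differs from its mean by at most $2k^{1/4}$. Bernstein's inequality bounds the probability of instability by
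$$\exp\Big(-\frac{pr/100}{18q+\frac{2}{15}k^{-1/4}}\Big)\le\exp\Big(-\frac{r}{4000q'}\Big)\le\delta^2 .$$
Now take $\lfloor n/(kr)\rfloor$ disjoint copies of this network. Since $kr=O(L^5)=o(n)$, we obtain $\Omega(n/r)=\Omega(n\min\{1,1/(qL)\})$ bits. This completes the lower bounds.

### B. An Extremal Distribution

For the upper bounds we may assume that no field is ever zero. Indeed, there are finitely many states and damage patterns, so a slight decrease of the thresholds removes all ties without changing any update.

*Definition 2:* Let $\mathcal C\subseteq\mathbb B^n$ be nonempty, and let $T$ be a permutation of $\mathcal C$. The code $\mathcal C$ is *$\delta$-reliable for $T$* if
$$P\{F_i(u)\neq(Tu)_i\}\le\delta$$
for every $u\in\mathcal C$ and every coordinate $i$ that is not constant on $\mathcal C$. If $T$ is not mentioned, it is the identity.

For a distribution $\mu$ on $\mathcal C$ with one-coordinate marginals $\mu_j$, and for real $b>0$, define
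$$\Phi(\mu)=\sum_jH(\mu_j),\qquad G(b)=\max_\mu\big\{H(\mu)-\Phi(\mu)/b\big\}.$$
Subadditivity of entropy gives $G(b)=0$ for $b\le1$. Testing the uniform distribution gives
$$\log|\mathcal C|\le G(b)+\frac{n\log2}{b}.\tag{1}$$
The next lemma shows that a maximizer has limited dependence among its coordinates, whatever the code may be.

*Lemma 2:* Let $\mu$ attain $G(b)$. If $\mu(A)>0$ and $\nu=\mu(\cdot\mid A)$, then
$$\sum_jD(\nu_j\|\mu_j)\le b\log\frac1{\mu(A)}.\tag{2}$$
If $f_j:\mathbb B\to[-1,1]$ satisfy $\sum_jE_\mu f_j(u_j)^2\le K$, then
$$\mu\Big\{\sum_j\big(f_j(u_j)-E_\mu f_j\big)>K/4\Big\}\le e^{-K/(64b)}.\tag{3}$$

*Proof:* The maximized functional is smooth on the distributions that have the same support as $\mu$. By the Lagrange condition, the function
$$\psi(u)=-\log\mu(u)+\frac1b\sum_j\log\mu_j(u_j)$$
is constant on this support. Its value is $E_\mu\psi=G(b)$. Averaging it under $\nu$ instead gives
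$$G(b)=H(\nu)-\frac{\Phi(\nu)}b+D(\nu\|\mu)-\frac1b\sum_jD(\nu_j\|\mu_j).$$
The first two terms on the right total at most $G(b)$, and $D(\nu\|\mu)=\log(1/\mu(A))$. This proves (2).

Let $A$ be the event in (3), which we may assume has positive probability. The variational inequality for divergence, together with $e^x\le1+x+x^2$ for $|x|\le1$, gives
$$D(\nu_j\|\mu_j)\ge\tfrac18E_\nu f_j-\log E_\mu e^{f_j/8}\ge\tfrac18(E_\nu f_j-E_\mu f_j)-\tfrac1{64}E_\mu f_j^2 .$$
The sum over $j$ is at least $K/32-K/64=K/64$. Now apply (2). $\square$

### C. Arbitrary Networks

The theorems need only the case of the identity permutation. The general case takes no more work, and it shows that the same limit applies to states that a network must cycle through.

*Proposition 1:* Let $L=\log(1/\delta)\ge160$. In any network, a code that is $\delta$-reliable for some permutation $T$ satisfies
$$\log|\mathcal C|\le c_3\,\frac{pn}{qL}.$$

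*Proof:* If $qL<80$, then $p>1/2$ and $p/(qL)>1/160$, so the bound is trivial. Otherwise put $K=qL/(2p)$, so that $pK\ge40$. Let $b>0$, and let $\mu$ attain $G(b)$. We claim that for every $i$,
$$\min_{y\in\mathbb B}\mu\{(Tu)_i=y\}\le2e^{-K/(64b)}.\tag{4}$$
Suppose that (4) fails for some $i$. Then coordinate $i$ is not constant on $\mathcal C$. We drop $i$ from the notation and call $(Tu)_i$ the *target* of $u$. We shall find a codeword whose target is missed with probability greater than $\delta$. Let $N=\sum_j\mu\{w_j(u_j)\ne0\}$.

*Case 1: $N\le K$.* Choose $y\in\mathbb B$ with $y\theta>0$. Apply (3) to the indicators of the events $w_j(u_j)\neq0$. Some codeword with target $y$ then has at most $5K/4$ nonzero inputs. If all the corresponding links are severed, the target is missed. Since $\log(1/q)\le p/q$, this has probability at least $q^{5K/4}\ge e^{-5L/8}>\delta$.

*Case 2: $N>K$.* Let $v_j$ be $w_j$ clipped to $[-1,1]$. Multiplying all the $w_j$ and $\theta$ by a positive constant does not change the neuron. As this constant runs from $0$ to $\infty$, the sum $\sum_jE_\mu v_j^2$ runs continuously from $0$ to $N$. We may therefore assume that it equals $K$. For $y\in\mathbb B$ define
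$$\Gamma_y(u)=\sum_j\Big[yv_j(u_j)-\big(yv_j(u_j)\big)_+^2\Big],\qquad V(u)=\sum_jv_j(u_j)^2 .$$
Then $\Gamma_1+\Gamma_{-1}=-V$, so one of the two values of $y$ satisfies
$$pE_\mu\Gamma_y-y\theta\le-pK/2 .$$
The $j$th summands of $\Gamma_y$ and of $V$ are at most $|v_j|$ in absolute value. Apply (3) to both sums. Since (4) fails, there is a codeword $u$ with target $y$ such that
$$p\Gamma_y(u)-y\theta\le-pK/4,\qquad V(u)\le5K/4 .$$

Put $z_j=yv_j(u_j)$. Let $Q$ be the product law that retains link $j$ with probability $a_j=p(1-(z_j)_+)$. Links with $yw_j(u_j)>1$ are severed $Q$-almost surely, and all other links satisfy $yw_j(u_j)\le z_j$. So under $Q$, the field multiplied by $y$ is at most
$$Z=\sum_j\pi_jz_j-y\theta .$$
We have $E_QZ=p\Gamma_y(u)-y\theta\le-pK/4$ and $\operatorname{Var}_QZ\le5pK/4$. Chebyshev's inequality gives $Q\{Z>0\}\le20/(pK)\le1/2$. Hence the event $\mathcal E$ that the target is missed has $Q(\mathcal E)\ge1/2$. By the Cauchy–Schwarz inequality,
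$$\frac14\le P(\mathcal E)\prod_j\Big(1+\frac{(a_j-p)^2}{pq}\Big)\le P(\mathcal E)\,e^{pV(u)/q}\le P(\mathcal E)\,e^{5L/8}.$$
Thus $P(\mathcal E)>\delta$ in this case too, and (4) is proved.

Write $\bar h(t)=h(\min(t,1/2))$. The image $T\mu$ is a distribution on $\mathcal C$ with the same entropy as $\mu$. By (4),
$$G(b)\le H(T\mu)\le G(b/2)+\frac2b\,\Phi(T\mu)\le G(b/2)+\frac{2n}b\,\bar h\big(2e^{-K/(64b)}\big).$$
Start from $b=K$ and iterate until $b\le1$. This gives
$$G(K)\le\frac{2n}K\sum_{l\ge0}2^l\,\bar h\big(2e^{-2^l/64}\big).$$
The series converges, so (1) completes the proof. $\square$

### D. Bipolar Networks

The exact constant comes from comparing two effects of a correlation $d$ between a neuron and one of its inputs. When $p\le1/2$, the damage can cancel this correlation at a large-deviation cost of at most $J(d)\log(1/q)$. On the other hand, if the neuron has the larger entropy, the input reveals at least a fraction $J(d)$ of that entropy. These two facts are Lemmas A1 and A2 of the Appendix.

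*Lemma 3:* For $p_0,\eta\in(0,1/2]$ there is a constant $\kappa=\kappa(p_0,\eta)$ with the following property. Let $p_0\le p\le1/2$. Let $(u,y)$ be a random element of $\mathbb B^n\times\mathbb B$ with $Ey=0$, and put
$$d_j=E(yu_j),\qquad\Lambda=\frac{\log(1/q)}{J(1-\eta)}\sum_jJ(d_j).$$
Then for any real $w_1,\dots,w_n,\theta$, some pair $(u,y)$ in the support satisfies
$$P\Big\{y\Big(\sum_j\pi_jw_ju_j-\theta\Big)\le0\Big\}\ge e^{-\Lambda-\kappa\sqrt\Lambda-\kappa},$$
where the probability is over the damage alone.

*Proof:* For each pair $(u,y)$ set
$$a_j=\begin{cases}p(1-d_jyu_j),&\text{if }|d_j|\le1-\eta,\\0,&\text{otherwise.}\end{cases}$$
In both cases $E(a_jyu_j)=0$. As $Ey=0$, the quantity $\sum_ja_jyw_ju_j-y\theta$ has mean zero. Fix a pair in the support for which it is nonpositive, and let $Q$ be the product law with retention probabilities $a_j$. The event in the lemma contains the event $\{W\le0\}$, where
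$$W=\sum_j(\pi_j-a_j)\,yw_ju_j .$$

Every nonzero $a_j$ lies in $[p_0\eta,1-\eta/2]$, and so satisfies $a_j(1-a_j)\ge\beta:=p_0\eta/2$. Let $\sigma^2=E_QW^2$. Then
$$E_QW^4\le3\sigma^4+\sum_jw_j^4a_j(1-a_j)\le(3+1/\beta)\sigma^4 .$$
Hölder's inequality gives $\sigma^6\le(E_Q|W|)^2E_QW^4$. Since $E_QW=0$, we also have $E_Q|W|\le2\sigma\,Q\{W\le0\}^{1/2}$. Therefore
$$Q\{W\le0\}\ge\frac1{4(3+1/\beta)}\ge\frac\beta7 ,$$
a bound that holds trivially if $\sigma=0$.

Let $R=\log(dQ/dP)$. By Lemma A1, $D(a_j\|p)\le J(d_j)\log(1/q)$ when $a_j\neq0$. When $a_j=0$, we have $D(a_j\|p)=\log(1/q)$ and $J(d_j)\ge J(1-\eta)$. Hence $E_QR\le\Lambda$.

The derivative of $\log(t/(1-t))$ is at most $1/\beta$ between $p$ and any nonzero $a_j$. It follows that
$$\operatorname{Var}_QR=\sum_{a_j\ne0}a_j(1-a_j)\log^2\frac{a_jq}{(1-a_j)p}\le\frac1{\beta^2}\sum_jd_j^2\le\frac{2\Lambda}{p_0\beta^2}.$$
For large enough $\kappa$, Chebyshev's inequality gives $Q\{R>\Lambda+\kappa\sqrt\Lambda\}\le\beta/14$. Consequently
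$$P\{W\le0\}\ge E_Q\big(e^{-R};\,W\le0\big)\ge\frac\beta{14}\,e^{-\Lambda-\kappa\sqrt\Lambda}.$$
Enlarging $\kappa$ if necessary proves the lemma. $\square$

*Proposition 2:* Fix $p_0\in(0,1/2]$ and $\gamma>0$. There is $\delta_0>0$ such that, for all $n$, all $p\in[p_0,1/2]$, and all $\delta\le\delta_0$, every $\delta$-reliable code in a bipolar network satisfies
$$\log_2|\mathcal C|\le(1+\gamma)\,\frac{n\log(1/q)}{L}.$$

*Proof:* Put $b=L/((1+\gamma)\log(1/q))$, and let $\mu$ attain $G(b)$. If $\mu$ is a point mass, then $G(b)=0$ and (1) is the desired bound.

Otherwise choose $i$ to maximize $H(\mu_i)$, which is then positive. Apply (2) to the events $\{u_i=1\}$ and $\{u_i=-1\}$, and average with their probabilities. This gives
$$\sum_jI(u_i;u_j)\le bH(\mu_i).$$
Let $d_j=\mu\{u_j=1\mid u_i=1\}-\mu\{u_j=1\mid u_i=-1\}$. By the choice of $i$, Lemma A2 applies to every $j$. It yields $\sum_jJ(d_j)\le b$.

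Now draw $y$ uniformly from $\mathbb B$, and then draw $u$ from $\mu(\cdot\mid u_i=y)$. This pair has $E(yu_j)=d_j$. Choose $\eta$ so that $(1+\gamma)J(1-\eta)\ge1+\gamma/2$. Lemma 3 applies to neuron $i$ with $\Lambda\le L/(1+\gamma/2)$. For large $L$ it gives a codeword with $e_i(u)>e^{-L}=\delta$. Coordinate $i$ is not constant on $\mathcal C$, so this contradicts reliability. $\square$

### E. From Reliable Codes to Surviving States

*Lemma 4:* Fix $p_0\in(0,1/2]$, and let $\mathcal S$ be the set of states of a network with $\sum_ie_i(u)\le\delta n$. As $\delta\to0$, uniformly in $n$, in $p\ge p_0$, and in the network,
$$\log_2|\mathcal S|\le c_4\,\frac{pn}{qL}.$$
If the network is bipolar and $p\le1/2$, then $\log_2|\mathcal S|\le(1+o(1))\,n\log(1/q)/L$.

*Proof:* Put $\xi=L^{-2}$. For $u\in\mathcal S$, the set $B(u)=\{i:e_i(u)>\delta/\xi\}$ has at most $\xi n$ elements. Classify the states $u$ by the set $B(u)$ and by the restriction of $u$ to it. The logarithm of the number of classes is at most $n(h(\xi)+\xi\log2)=o(n/L)$. Each class is a $(\delta/\xi)$-reliable code, and $\log(\xi/\delta)\sim L$. Propositions 1 and 2 now give the two bounds. $\square$

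*The case $p\ge p_0$.* Let $u$ survive within $\delta$. At most $e^{nh(\delta)}$ states lie within distance $\delta n$ of $u$. So for one such state $u'$, the number $U$ of neurons unstable at $u'$ satisfies $P\{U<\delta n\}\ge\frac12e^{-nh(\delta)}$. On the other hand, independence gives
$$P\{U<\delta n\}\le2^{\delta n}E\,2^{-U}\le2^{\delta n}\exp\Big(-\frac12\sum_ie_i(u')\Big).$$
Since $nh(\delta)\ge\delta n\log2\ge\log2$, it follows that $\sum_ie_i(u')\le6nh(\delta)$.

Each $u'$ serves at most $e^{nh(\delta)}$ states $u$. Apply Lemma 4 with $6h(\delta)$ in place of $\delta$, and note that $\log(1/(6h(\delta)))\sim L$ and $h(\delta)=o(1/L)$. This proves the upper bounds of Theorem 2. Together with the trivial bound $C^+\le n$, it also proves those of Theorem 1, uniformly for $p\ge p_0$.

*The case $p<p_0$ in Theorem 1.* Fix $p_0\le1/10$. We reduce to retention probability $p_0$ by sampling the neurons.

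A surviving state has $\prod_i(1-e_i(u))\ge1/2$, so $\sum_ie_i(u)\le\log2$. Remove all self-connections from the network. The damage removes each of them with probability $q$ anyway, so this multiplies each $e_i(u)$ by at most $1/q$. In the new network, every original survivor satisfies $\sum_ie_i(u)<0.8$.

Put $s=p/p_0$. Let $S\subseteq[n]$ contain each neuron independently with probability $s$, and let $\pi'_{ij}$ be independent Bernoulli variables with mean $p_0$. Consider the damage
$$\pi_{ij}=\mathbf 1\{j\in S\}\,\pi'_{ij}.$$
Its rows are dependent, but each row has the original law. Let $e^S_i(u)$ be the conditional probability, given $S$, that neuron $i$ is unstable at $u$. There are no self-connections, so $e_i^S(u)$ does not depend on whether $i\in S$. Hence $E\sum_{i\in S}e_i^S(u)<0.8s$.

For a fixed survivor $u$, consider three events:

1. The state $u$ is a fixed point under this damage. By the union bound, this has probability at least $0.2$.
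2. $\sum_{i\in S}e^S_i(u)\le16s$. By Markov's inequality, this has probability at least $0.95$.
3. $\big||S|-sn\big|\le(sn)^{2/3}$. This has probability $1-o(1)$, because $sn\to\infty$.

For large $n$, some realization of $(S,\pi')$ therefore makes all three events hold for at least a tenth of the survivors.

By the first event, each of these survivors is determined by its restriction to $S$, since only neurons in $S$ send signals. For $i\in S$, the number $e_i^S(u)$ is the probability of instability in the subnetwork on $S$ when its links are retained independently with probability $p_0$. By the other two events, the restrictions satisfy the hypothesis of Lemma 4 for this subnetwork, with $\delta=17/n$.

For a bipolar network, the base-two logarithm of the number of survivors is thus at most
$$\log_210+(1+o(1))\,\frac{\log(1/(1-p_0))}{p_0}\cdot\frac{pn}{\log n}.$$
The additive constant is negligible because $pn/\log n\to\infty$, and we have $p\le\log(1/q)$. Combine this with the case $p\ge p_0$ and then let $p_0\to0$. This proves Theorem 1 a).

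For an arbitrary network, take $p_0=1/10$ and use the first bound of Lemma 4. The result is $O(pn/\log n)$, which completes the proof of Theorem 1 b). $\square$

## III. Error Correction

The converse asks only that the memories be stable. We now show that, over a range of noise levels, the optimal rate can be kept while also correcting errors. As in [1], a *random probe* of a memory is formed by flipping each component independently with probability $\rho$. The probe is independent of the damage, and the same damage is in force at every step.

*Theorem 3:* Let $p\le1/2$ and $pn/\log n\to\infty$. Fix $0\le\rho<1/2$ with $4\rho(1-\rho)<\liminf q^2$. There are symmetric bipolar networks with
$$2^{(1-o(1))\,n\log(1/q)/\log n}$$
memories that have the following properties.

a) With probability tending to one, all the memories are simultaneously fixed points.

b) Each memory is recovered exactly from a random probe in two synchronous steps, with probability tending to one.

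*Remarks:* By Theorem 1 the exponent is optimal among bipolar networks. If $p\to0$, every fixed $\rho<1/2$ is allowed.

*Proof:* Write $\ell=\log(1/q)$, so that $p\le\ell\le p/q\le2p$. Fix $\gamma>0$ and put $m=\lceil(1+\gamma)\log n/\ell\rceil$. Use the clique network of Section II-A with blocks of size $m+1$. The probability that some neuron in a block loses all its links is at most $nq^m\le n^{-\gamma}$. This proves a), and also b) when $\rho=0$.

Let $\rho>0$, and consider a neuron $i$ in a block. Suppose that at most $fm$ of the other neurons in the block are wrong, where $0<f<1/2$, and that their states are independent of the links into $i$. The exponential Markov inequality and the inequality of arithmetic and geometric means bound the probability that $i$ updates incorrectly by
$$\min_{\lambda\ge0}\big[q+p(1-f)e^{-\lambda}+pfe^{\lambda}\big]^m=\big[q+2p\sqrt{f(1-f)}\big]^m.\tag{5}$$

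The hypothesis on $\rho$ says that $D(\frac12\|\rho)>\limsup\ell$. Choose $f_0\in(\rho,1/2)$ with $D(f_0\|\rho)>\limsup\ell$. By the Chernoff bound, with probability at least $1-n^{-\gamma}$ no block of the probe has more than a fraction $f_0$ of errors.

Condition on such a probe. The errors after the first step are independent, and by (5) each has probability at most $n^{-\alpha}$ for some fixed $\alpha>0$. For any fixed $f>0$, a given block then has more than $fm$ errors with probability at most $2^{m+1}n^{-\alpha fm}=o(1/n)$.

After the first step, the states of the neurons other than $i$ depend only on the probe and on the links into those neurons. They are therefore independent of the links into $i$, and (5) applies again. The probability that at most $fm$ other neurons in the block are wrong after one step, while $i$ is wrong after two, is at most
$$(q+2p\sqrt f)^m\le e^{-m\ell(1-4\sqrt f)} .$$
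This is $o(1/n)$ once $f$ is so small that $(1+\gamma)(1-4\sqrt f)>1$. A union bound proves b). Finally, let $\gamma$ tend to zero sufficiently slowly. $\square$

## IV. Conclusion

Random loss of links is a more serious obstacle than noise in the probe. Intact networks can correct noisy probes at a positive information rate [9]. When a constant fraction of the links fails, no network keeps a positive rate with a vanishing fraction of errors. Distributed storage gives a large gain over repetition when the damage is light. In the bipolar model with $q\ge1/2$, it gives no gain to first order.

These conclusions assume that the weights are fixed before the damage, and that errors are counted over all neurons, hidden ones included. The exact constant remains open for $p>1/2$ and for $0/1$ neurons. So does the value of $p$ at which repetition first ceases to be optimal.

## Appendix A
## Two Entropy Inequalities

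We use the monotone form of l'Hôpital's rule, applied twice. If $f(0)=f'(0)=0$ and $f''/J''$ is monotone on $(0,1)$, then $f/J$ is monotone there in the same direction.

*Lemma A1:* If $p\le1/2$ and $|d|\le1$, then $D(p(1-d)\|p)\le J(d)\log(1/q)$.

*Proof:* Denote the left side by $f(d)$. Then $f(0)=f'(0)=0$ and
$$f''(d)=\frac p{(1-d)(q+pd)}.$$
Since $p\le q$, we have $f''(-d)\le f''(d)$ for $0\le d<1$. Hence $f(-d)\le f(d)$, and it suffices to treat $d\ge0$. The ratio
$$\frac{f''(d)}{J''(d)}=\frac{p(1+d)\log2}{q+pd}$$
is nondecreasing, again because $p\le q$. Therefore $f(d)/J(d)\le f(1)/J(1)=\log(1/q)$. $\square$

*Lemma A2:* Let $X,Y$ be $\mathbb B$-valued random variables with $H(X)>0$ and $H(Y)\le H(X)$. Put $d=P\{Y=1\mid X=1\}-P\{Y=1\mid X=-1\}$. Then
$$I(X;Y)\ge J(d)H(X).$$

*Proof:* The cases $d=0$ and $|d|=1$ are immediate, so assume $0<|d|<1$. Changing the sign of $X$ or of $Y$ changes only the sign of $d$. We may therefore assume that $\epsilon=P\{X=1\}$ and $t=P\{Y=1\}$ satisfy $0<t\le\epsilon\le1/2$. The mutual information equals
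$$\mathcal I(t,d)=h(t)-\epsilon\,h\big(t+(1-\epsilon)d\big)-(1-\epsilon)\,h(t-\epsilon d).$$
We first reduce to $d>0$, then reduce to $t=\epsilon$, and finally compare with $J$.

If $d<0$, then $(1-\epsilon)|d|\le t$. The Taylor series about $t$ therefore converges absolutely at both $d$ and $|d|$, and it reads
$$\mathcal I(t,d)=\sum_{k\ge2}\frac{d^k}{k(k-1)}\big[\epsilon(1-\epsilon)^k+(1-\epsilon)(-\epsilon)^k\big]\big[(1-t)^{1-k}+(-1)^kt^{1-k}\big].$$
For odd $k$, the first bracket is nonnegative and the second is nonpositive. So $\mathcal I(t,d)\ge\mathcal I(t,|d|)$, and we may assume $d>0$.

Mutual information is convex in the channel, so $\mathcal I(t,d)$ is convex in $t$. With $r=\epsilon/(1-\epsilon)$, its $t$-derivative at $t=\epsilon$ is
$$\epsilon\log(1+d/r)-(1-\epsilon)\log(1+rd)+(1-2\epsilon)\log(1-d).$$
This expression vanishes at $d=0$, and its derivative in $d$ is
$$(1-2\epsilon)\Big[\frac{r(1-d)}{(r+d)(1+rd)}-\frac1{1-d}\Big]\le0 .$$
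The $t$-derivative at $t=\epsilon$ is thus nonpositive. By convexity, $\mathcal I(t,d)\ge\mathcal I(\epsilon,d)$ for $t\le\epsilon$.

Finally, let $f(d)=\mathcal I(\epsilon,d)$ and $v=\epsilon(1-\epsilon)\le1/4$. Then $f(0)=f'(0)=0$, $f(1)=h(\epsilon)$, and
$$f''(d)=\frac{v(1+d)}{(1-d)\big(d+v(1-d)^2\big)},\qquad\frac{f''(d)}{J''(d)}=\frac{v\log2}{v+(1-4v)\,d/(1+d)^2}.$$
The last ratio is nonincreasing on $(0,1)$. Hence $f(d)/J(d)\ge f(1)/J(1)=H(X)$. $\square$

## References

[1] S. S. Venkatesh, "Robustness in neural computation: Random graphs and sparsity," *IEEE Trans. Inform. Theory*, vol. 38, 1992.

[2] R. J. McEliece, E. C. Posner, E. R. Rodemich, and S. S. Venkatesh, "The capacity of the Hopfield associative memory," *IEEE Trans. Inform. Theory*, vol. 33, pp. 461–482, 1987.

[3] J. Komlós and R. Paturi, "Effect of connectivity in associative memory models," Tech. Rep. CS88-131, Univ. of California, San Diego, 1988.

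[4] A. Bovier and V. Gayrard, "Rigorous bounds on the storage capacity of the dilute Hopfield model," *J. Stat. Phys.*, vol. 69, 1992.

[5] M. Löwe and F. Vermet, "The Hopfield model on a sparse Erdős–Rényi graph," *J. Stat. Phys.*, vol. 143, 2011.

[6] S. Biswas and S. S. Venkatesh, "The devil and the network: What sparsity implies to robustness and memory," in *Advances in Neural Information Processing Systems*, 1990, pp. 883–889.

[7] C. J. Hillar and N. M. Tran, "Robust exponential memory in Hopfield networks," *J. Math. Neurosci.*, vol. 8, art. 1, 2018.

[8] I. Fiete, D. J. Schwab, and N. M. Tran, "A binary Hopfield network with $1/\log(n)$ information rate and applications to grid cell decoding," arXiv:1407.6029, 2014.

[9] R. Chaudhuri and I. Fiete, "Bipartite expander Hopfield networks as self-decoding high-capacity error correcting codes," in *Advances in Neural Information Processing Systems*, 2019. See also arXiv:1704.02019.

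[10] J. von Neumann, "Probabilistic logics and the synthesis of reliable organisms from unreliable components," in *Automata Studies*. Princeton, NJ: Princeton Univ. Press, 1956.

[11] A. Montanari, "Estimating random variables from random sparse observations," *European Trans. Telecommun.*, vol. 19, 2008.

[12] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," in *Proc. ACM–SIAM Symp. Discrete Algorithms*, 2012.

[13] N. Anari, V. Jain, F. Koehler, H. T. Pham, and T.-D. Vuong, "Entropic independence: Optimal mixing of down-up random walks," in *Proc. ACM Symp. Theory of Computing*, 2022.

[14] M. E. Dyer, Z. Füredi, and C. McDiarmid, "Volumes spanned by random points in the hypercube," *Random Structures & Algorithms*, vol. 3, 1992.

[15] F. Tanaka and S. F. Edwards, "Analytic theory of the ground state properties of a spin glass. I. Ising spin glass," *J. Phys. F*, vol. 10, p. 2769, 1980.
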